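# Tight Error Bounds for Merging Observations in Decentralized POMDPs with Independent Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Improved Memory-Bounded Dynamic Programming backs up only a few likely observations. If these have total probability $\varepsilon$, its stated error bound for horizon $T$ is of order $(1-\varepsilon)T^2$. We determine how much value is lost when each policy node distinguishes only $k$ groups of observations. We assume bounded rewards and a fixed number $n\ge2$ of agents with conditionally independent sensors. Each sensor has at most $D$ output distributions, of which at most $d$ can produce any one observation, for fixed $d\ge2$ and $D\ge 2d+9$. For $k$ at least $2D$ times the number of likely observations, the worst-case loss is

$$\Theta\Big(\min\big\{T,\ \ k^{-2/(d-1)}(1-\varepsilon)\,T^2,\ \ k^{-2/(d-1)}\sqrt{1-\varepsilon}\;T^{3/2}\big\}\Big).$$

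A risk-averse backup attains this bound without adding policy nodes. The $T^{3/2}$ lower bound holds for two agents with two actions each and a number of states that depends only on $d$.

## 1 Introduction

A policy for a decentralized POMDP (DEC-POMDP) branches on every observation, so large observation sets are a major obstacle to planning. Seuken and Zilberstein [2007b] address this in Memory-Bounded Dynamic Programming (MBDP) by backing up only the $maxObs$ most likely observations. They give the error bound $T^2(1-\varepsilon)(R_{\max}-R_{\min})$, where $\varepsilon$ is the probability retained.

Their analysis raises two questions. First, is the quadratic dependence on the horizon necessary? The bound becomes trivial once $(1-\varepsilon)T\ge1$, although long horizons are the main purpose of MBDP. Second, how many observations must be distinguished to reach a given accuracy? They argue that in general this depends on the entire observation table and has to be determined experimentally.

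We answer both questions for policies that merge observations, assuming independent sensors with a bounded number of output distributions. The worst-case loss is quadratic in $T$ until about one unlikely observation is expected per run. It then grows as $T^{3/2}$ until it reaches the order of the total reward. Without any assumption on $\varepsilon$, a small relative error $\eta$ requires

$$k=\Theta\big((\sqrt T/\eta)^{(d-1)/2}\big)$$

groups per node in the worst case, where $d$ is the number of output distributions that one observation can leave possible. Adding up optimal one-step errors would give $(T/\eta)^{(d-1)/2}$. Thus the horizon exponent can be halved, and no further reduction is possible.

Section 3 defines the setting. Section 4 presents a procedure that rewires any joint policy, and Section 5 bounds its error. Section 6 constructs problems on which no method does better, up to a constant factor.

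## 2 Related Work

MBDP [Seuken and Zilberstein, 2007a] keeps at most $maxTrees$ policy trees per level. After partial backups were introduced, Carlin and Zilberstein [2008] proposed merging observations by value while maintaining a bound on the loss. This is the closest algorithmic work, and we study the best guarantee that such merging can have. Hoey and Poupart [2005] group POMDP observations without loss when they lead to the same plan. Saldi *et al.* [2017] prove asymptotic optimality of quantized team policies, and Kara *et al.* [2024] bound the effect of observation quantization in discounted POMDPs with regular channels. Kutay *et al.* [2026] give lower bounds for POMDP controllers with limited total memory. Our lower bounds allow unlimited memory.

The exponent $2/(d-1)$ is known for one-step problems. It governs the approximation of convex bodies by polytopes [Dudley, 1974]. It also governs the mutual information lost by merging the outputs of a channel with $d$ inputs [Tal, 2017; Kartowsky and Tal, 2017]. For the particular sequential task of testing two fixed hypotheses, logarithmically many groups preserve the sample complexity up to a constant [Pensia *et al.*, 2022]. Our contribution is the sharp dependence on $T$ and $\varepsilon$ in planning.

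Several tools are borrowed. Lemma 1 adds a point to its supporting vector, as in [Minty, 1962; Dudley, 1974], and eliminates the largest posterior coordinate, as in [Kartowsky and Tal, 2017]. Saving a square root of the horizon through variances is familiar from reinforcement learning [Azar *et al.*, 2013]. The lower bound uses the inner product argument of Chor and Goldreich [1988] and random linear coding over an erasure link [Lun *et al.*, 2008].

## 3 Policies with Bounded Branching

We use the finite model of [Seuken and Zilberstein, 2007b] with $n$ agents and horizon $T\ge2$. In step $t$ the agents take a joint action $\vec a_t$ in state $s_t$. The joint observation and the next state are drawn independently from $O(\cdot|\vec a_t,s_t)$ and $P(\cdot|s_t,\vec a_t)$. The reward $R(s_t,\vec a_t,s_{t+1})$ lies in an interval of length $\Delta_R>0$.

**Definition 1 (Policy graph)** A local policy is a graph with $T$ levels and a start node. Each node carries an action. Each node before level $T$ has, for every observation, an edge to the next level. The *width* is the largest number of nodes in a level. The *branching* is the largest number of distinct successors of a node.

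Let $V(\delta)$ be the expected total reward of a joint policy $\delta$. Let $V^*$ be its maximum, and let $V_k^*$ be its maximum when all agents have branching at most $k$. Random bits, shared or private, do not increase $V^*$, since they can be fixed at their best values.

Width corresponds to $maxTrees$. Merging observations into $maxObs$ groups gives branching at most $maxObs$. Improved MBDP fills in its missing edges individually, so its branching can be as large as $maxTrees$.

**Definition 2 (Independent sensors)** The sensors are *independent* if $O(\vec o|\vec a,s)=\prod_iO_i(o_i|\vec a,s)$. The distinct distributions $O_i(\cdot|\vec a,s)$ are the *modes* of sensor $i$. For $2\le d\le D$, independent sensors are *$(d,D)$-sensors* if each has at most $D$ modes and each of its observations has positive probability in at most $d$ modes.

Independent sensors always have at most $|S||\vec A|$ modes. The number of observations is unrestricted.

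**Definition 3 (Concentration)** A model is *$(\ell,\varepsilon)$-concentrated* if, after every possible joint history and for every joint action, there are sets $B_i$ of at most $\ell$ local observations such that the next joint observation lies in $\prod_iB_i$ with probability at least $\varepsilon$.

This is the parameter $\varepsilon$ of Seuken and Zilberstein with $maxObs=\ell$. Every model is $(0,0)$-concentrated. Throughout, we write

$$\rho=1-\varepsilon,\qquad m=d-1,\qquad \gamma=k^{-2/m}.$$

Unless stated otherwise, constants depend only on $d$ and $D$.

## 4 Risk-Averse Rewiring

### 4.1 Motivation

Merging observations at a node is cheap if their successors have similar values. We will show that the cost is about $\gamma$ times a standard deviation of these values. Along a run of a fixed policy, the corresponding variances sum to at most the variance of the total reward. This suggests that the costs of $T$ steps should add up to $\sqrt T$ times the worst cost of one step.

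The difficulty is that each merge changes the policy, and with it the variances at other levels. We therefore evaluate successors with the concave utility $u(y)=y-\lambda y^2$. Averaging over an observation raises this utility by $\lambda$ times the current variance. That gain pays for most of the cost of the merge.

### 4.2 The Procedure

Fix a joint policy $\delta$, and rescale the total reward to a random variable $X\in[0,1]$. Order the local observations of steps $1,\dots,T-1$ by step, and within a step by agent. Call them *events* $e=1,\dots,J$, where $J=n(T-1)$.

Suppose event $e$ is the observation $o_e$ of agent $i$ in step $t$. Let $x_e$ consist of the states and joint actions through step $t$, together with all earlier events. It determines the agent's current node $h_e$ and sensor mode $z_e$. Given $x_e$, the observation $o_e$ is distributed according to $z_e$.

We rewire the events in reverse order. For a node $q$ in the agent's next level, let $M(x_e,q)$ be the expectation of $X$ given $x_e$, if the agent moves to $q$ and all later events use their new edges. This does not depend on $o_e$, because the sensors are independent. Earlier events still use their old edges, so $x_e$ has its distribution under $\delta$.

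Let $H_i$ be the union, over the modes of sensor $i$, of the $\ell$ most likely observations of each mode. Then $|H_i|\le D\ell$.

---

**Algorithm 1:** Risk-Averse Rewiring, with parameter $\lambda\in[0,1]$

For $e=J,\dots,1$, and for each possible value $h$ of $h_e$:

1. For each node $q$ of the next level, compute the vector $\alpha^q$ with entries $\alpha^q(z)=E[u(M(x_e,q))\mid h_e=h,\ z_e=z]$. Entries for impossible modes are zero.
2. Keep the edges of $h$ for observations in $H_i$.
3. Assign the other observations to at most $k-D\ell$ successors by Lemma 1 below. Use the vectors $\alpha^q$ and the distribution of $(z_e,o_e)$ given $h_e=h$ and $o_e\notin H_i$.

Remaining observations of probability zero go to a successor already in use. Nodes that $\delta$ never reaches get a single successor.

---

## 5 Theoretical Analysis

### 5.1 Merging at One Node

Let $(z,o)$ be a random pair, where $z$ is one of $D$ modes and $o$ ranges over a finite set. Suppose that each posterior $p_o=\Pr(z=\cdot\mid o)$ has at most $d$ nonzero entries. Let $\mathcal A\subseteq[0,1]^D$ be finite and nonempty. For an assignment $o\mapsto c_o\in\mathcal A$, define

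$$\mathrm{loss}(c)=E\max_{\alpha\in\mathcal A}\langle p_o,\alpha\rangle-E\,c_o(z),\qquad \mathrm{var}(c)=E\big[\mathrm{Var}(c_o(z)\mid z)\big].$$

Suppose the observations are split into parts of probabilities $w_b$. Conditioning on a part leaves the posteriors unchanged. Together with the law of total variance, this gives

$$\mathrm{loss}(c)=\sum_bw_b\,\mathrm{loss}_b(c),\qquad \mathrm{var}(c)\ge\sum_bw_b\,\mathrm{var}_b(c),\tag{1}$$

where the subscript denotes conditioning on part $b$.

**Lemma 1.** *For every $k\ge1$, some assignment $c$ with at most $k$ values satisfies*

$$\mathrm{loss}(c)=O\big(\gamma\sqrt{\mathrm{var}(c)}+\gamma^2\big).$$

**Proof:** Split the observations by the support of $p_o$ and the position of a largest entry. There are at most $D2^D$ parts. By (1) and concavity of the square root, it suffices to treat one part. After relabeling, $z\in\{0,\dots,m\}$ and $p_o(0)\ge1/d$ for all $o$.

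For every integer $N\ge2$, we construct an assignment with $O(N^m)$ values and loss $O(N^{-2}\sqrt{\mathrm{var}(c)}+N^{-4})$. This proves the lemma for $k$ above a constant. For smaller $k$, any constant assignment suffices.

*Scales.* Let $\alpha_o\in\mathcal A$ maximize $\langle p_o,\alpha\rangle$. Let $\mu(j)\in[0,1]$ be a median of $\alpha_o(j)$ given $z=j$, chosen arbitrarily if $\Pr(z=j)=0$. Put

$$\xi_o=\alpha_o-\mu,\qquad \sigma^2=E\,\xi_o(z)^2=\sum_jE[p_o(j)\xi_o(j)^2],\qquad \tau=\max\{\sigma/2,\,N^{-2}\}.$$

Let $\Lambda=\lceil4\log_2N\rceil$. For each $o$, let $a_j$ be the least nonnegative integer with $|\xi_o(j)|\le2^{a_j}\tau$. Let $b_j$ be the largest integer in $[0,\Lambda]$ with $p_o(j)\le2^{-b_j}$. Then $a_j\le\Lambda$, and

$$4^{a_j}\tau^2\le4\xi_o(j)^2+\tau^2,\qquad 2^{-b_j}\le2p_o(j)+N^{-4}.\tag{2}$$

Multiplying these inequalities and averaging gives $\tau^2E[2^{-b_j}4^{a_j}]\le8\sigma^2+2\tau^2+5N^{-4}=O(\tau^2)$. Since $p_o(0)\ge1/d$, we also have $\tau^2E[4^{a_0}]\le4d\sigma^2+\tau^2=O(\tau^2)$. With $\bar a_j=\max\{a_j,a_0\}$, it follows that

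$$E[2^{-b_j}4^{\bar a_j}]=O(1).\tag{3}$$

*Cells.* The *type* of $o$ consists of $a_0,\dots,a_m$, of $b_1,\dots,b_m$, and of the signs in $\{-,0,+\}$ of $\xi_o(0),\dots,\xi_o(m)$. For $j\ge1$ put

$$\beta_o(j)=\xi_o(j)-\xi_o(0),\qquad y_o(j)=2^{b_j}p_o(j)+\frac{\beta_o(j)}{2^{\bar a_j+1}\tau}\in[-1,2].$$

Divide $[-1,2]$ into $N_j=\lceil N2^{-(a_0+a_j+b_j)/8}\rceil$ equal intervals. Two observations share a *cell* if they have the same type and their values $y_o(j)$ lie in the same interval for every $j\ge1$. The number of cells is at most

$$3^d\sum_{a_0=0}^{\Lambda}\Big(\sum_{a,b=0}^{\Lambda}\big(1+N2^{-(a_0+a+b)/8}\big)\Big)^m=O(\Lambda^{2m+1}+N^m)=O(N^m).$$

Choose one representative in each cell. Write $o'$ for the representative of $o$, and set $c_o=\alpha_{o'}$.

*Loss.* The vector $\alpha_{o'}$ is optimal at $p_{o'}$, and the entries of $p_o-p_{o'}$ sum to zero. Hence

$$\langle p_o,\alpha_o-\alpha_{o'}\rangle\le\langle p_o-p_{o'},\alpha_o-\alpha_{o'}\rangle=\sum_{j=1}^m\big(p_o(j)-p_{o'}(j)\big)\big(\beta_o(j)-\beta_{o'}(j)\big).$$

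By the inequality $AB\le(A+B)^2/4$, term $j$ is at most

$$2^{\bar a_j+1-b_j}\tau\cdot\frac{(y_o(j)-y_{o'}(j))^2}{4}\le\frac{9\tau\,2^{\bar a_j-b_j}}{2N_j^2}\le\frac{9\tau}{2N^2}\big(2^{-b_j}4^{\bar a_j}\big)^{3/4}.$$

Jensen's inequality and (3) now give $\mathrm{loss}(c)=O(\tau/N^2)$.

*Variance.* Representatives preserve signs, so zero is a median of $\xi_{o'}(j)$ given $z=j$. A mean lies within one standard deviation of any median. Thus $E\,\xi_{o'}(z)^2\le2\,\mathrm{var}(c)$. Representatives also preserve $a_j$, so (2) gives $\xi_o(j)^2\le4\xi_{o'}(j)^2+\tau^2$. Therefore $\sigma^2\le8\,\mathrm{var}(c)+\tau^2$.

If $\tau=\sigma/2$, this says $3\tau^2\le8\,\mathrm{var}(c)$. Otherwise $\tau=N^{-2}$. In both cases $\tau\le2\sqrt{\mathrm{var}(c)}+N^{-2}$. □

### 5.2 Error Bound

**Theorem 1.** *Consider an $(\ell,1-\rho)$-concentrated model with $(d,D)$-sensors, and let $k\ge\max\{1,2D\ell\}$. For a suitable $\lambda$, Algorithm 1 turns any joint policy $\delta$ into a joint policy $\delta'$ on the same nodes, with branching at most $k$, such that*

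$$V(\delta)-V(\delta')\le O(1)\cdot\Delta_R\,T\,k^{-2/(d-1)}\min\big\{n\rho T,\ \sqrt{n\rho T}\big\}.$$

**Proof:** All expectations below are under $\delta$. Let $q_e$ and $q'_e$ be the old and new successors of $h_e$ on observation $o_e$. Define

$$Y_e=E[M(x_e,q'_e)\mid x_e],\qquad Y_{J+1}=X.$$

Then $EY_1$ is the rescaled value of $\delta'$, and $M(x_e,q_e)=E[Y_{e+1}\mid x_e,o_e]$. Concavity of $u$ gives

$$E\,u(M(x_e,q_e))\ge E\,u(Y_{e+1}).\tag{4}$$

Fix a node $h$ and let $w_h=\Pr(o_e\notin H_i\mid h)$. Let $\sigma_h^2$ be the quantity $\mathrm{var}(c)$ for the assignment in step 3, or zero if $w_h=0$. Given $h$ and $z_e$, the observation is independent of $x_e$. So for any wiring $o\mapsto q(o)$,

$$E[u(M(x_e,q(o_e)))\mid h]=E[\alpha^{q(o_e)}(z_e)\mid h].$$

Since $k-D\ell\ge k/2$, Lemma 1 yields a constant $C$ with

$$E[u(M(x_e,q'_e))\mid h]\ge E[u(M(x_e,q_e))\mid h]-Cw_h(\gamma\sigma_h+\gamma^2).\tag{5}$$

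Write $M'=M(x_e,q'_e)$. Because $u$ is quadratic,

$$u(Y_e)=E[u(M')\mid x_e]+\lambda\,\mathrm{Var}(M'\mid x_e).\tag{6}$$

The variance term satisfies

$$\begin{aligned}E[\mathrm{Var}(M'\mid x_e)\mid h]&\ge E[\mathrm{Var}(u(M')\mid x_e)\mid h]\\&\ge E[\mathrm{Var}(\alpha^{q'_e}(z_e)\mid h,z_e)\mid h]\ \ge\ w_h\sigma_h^2.\end{aligned}\tag{7}$$

The first inequality holds because $u$ is 1-Lipschitz on $[0,1]$. For the second, fix $h$ and $z_e$. As a function of the observation, $\alpha^{q'_e}(z_e)$ is the average of $u(M')$ over $x_e$, and variance under the fixed mode $z_e$ is a convex functional. The third inequality is (1).

Combining (4)–(7), we obtain

$$E\,u(Y_e)\ge E\,u(Y_{e+1})-E\big[w_{h_e}\big(C\gamma\sigma_{h_e}+C\gamma^2-\lambda\sigma_{h_e}^2\big)\big].\tag{8}$$

Moreover, $E\,w_{h_e}\le\rho$. Indeed, every mode gives $H_i$ at least as much probability as any set of $\ell$ observations. After each joint history, $H_i$ is therefore at least as likely as the set $B_i$ of Definition 3.

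If $n\rho T\le1$, take $\lambda=0$. Since $\sigma_h,\gamma\le1$, summing (8) gives $EX-EY_1\le2C\gamma n\rho T$.

Otherwise take $\lambda=\gamma\sqrt{n\rho T}$. We may assume $\lambda\le1$, since otherwise every policy satisfies the claimed bound. Now $C\gamma\sigma_h-\lambda\sigma_h^2\le C^2\gamma^2/(4\lambda)$. Summing (8) and using $y-\lambda\le u(y)\le y$ gives

$$EX-EY_1\le\lambda+O(n\rho T\gamma^2/\lambda)=O\big(\gamma\sqrt{n\rho T}\big).$$

Multiplying by $\Delta_RT$ undoes the rescaling. □

### 5.3 Complexity Properties

Algorithm 1 need not enumerate histories. Call the state, joint action and current nodes a *configuration*. The value $M(x_e,q)$ is the reward already collected plus a remaining value that depends only on $q$ and the configuration. A forward pass computes the probability of each configuration and the first two moments of the collected reward. The backward pass maintains the remaining values. Since $u$ is quadratic, these data determine the vectors $\alpha^q$.

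The construction in Lemma 1 is explicit. For fixed $n$ and $D$, the number of real-number operations is therefore polynomial in the sizes of the model and of $\delta$.

## 6 Hard Problems

A small decision error in each step need not cause a large total loss. To force one, we let these errors reduce the capacity of a link that is barely sufficient for the agents' task.

### 6.1 A Sensor That Resists Merging

Let $r=\frac12(2k)^{-1/m}$ and $N=\lceil2\sqrt m/r\rceil$. Then $r^2=\Theta(\gamma)$ and $N^m=O(k)$. Let $G$ be the set of midpoints of $N$ equal subintervals of $[-1,1]$. Define $d$ modes on $G^m$ by

$$P_j(v)=N^{-m}\Big(1+\frac{v_j}m\Big)\quad(1\le j\le m),\qquad P_0(v)=N^{-m}\Big(1-\frac1m\sum_{j=1}^mv_j\Big).$$

A *reading* is an observation $v\sim P_z$, where $z$ is hidden and uniform on $\{0,\dots,m\}$. The reading is uniform on $G^m$. With $\chi_j(z)=\mathbf 1[z=j]-1/d$ and $\kappa=1/(md)$, Bayes' rule gives

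$$E[\chi_j(z)\mid v]=\kappa v_j\qquad(1\le j\le m).\tag{9}$$

In a *comparison test*, an agent sees a reading $v$, a uniform index $j\in\{1,\dots,m\}$, and a second reading $v'$, all independent. It chooses $a\in\{-1,1\}$ and scores $a(\chi_j(z)-\chi_j(z'))\in[-1,1]$, where $z'$ is the mode behind $v'$. By (9), the best mean score is $\phi^*=\kappa E|v_j-v'_j|$.

**Lemma 2.** *(a) If $\psi:G^m\to\mathbb R^m$ takes at most $k$ values, then $E\|v-\psi(v)\|^2\ge r^2/2$.*

*(b) If the action in a comparison test depends on $v$ only through a function of $v$ with at most $k$ values, the mean score is at most $\phi^*-\kappa r^2/(8m)$.*

**Proof:** A cube of side $2r$ contains at most a fraction $(r+1/N)^m\le(2r)^m=1/(2k)$ of the grid. So with probability at least $1/2$, the reading is at distance more than $r$ from every value of $\psi$. This proves (a).

For (b), let $\bar v$ be the conditional mean of $v$ given the value of the function, and put $f(x)=E|x-v'_1|$. By (9), the mean score is at most $\kappa Ef(\bar v_j)$, whereas $\phi^*=\kappa Ef(v_j)$.

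If $v'_1$ were uniform on $[-1,1]$, then $f(x)$ would equal $(1+x^2)/2$ for $|x|\le1$. Passing to midpoints affects only the subinterval containing $x$, and lowers the value by at most $1/(2N^2)$. Hence

$$Ef(v_j)-Ef(\bar v_j)\ge\frac{E\|v-\bar v\|^2}{2m}-\frac1{2N^2}\ge\frac{r^2}{4m}-\frac{r^2}{8m}.\qquad\square$$

### 6.2 The Relay Problem

Let $L=\rho T/760$, and assume $\sqrt L\ge8\cdot10^6$. The agents are a *sender* and a *receiver*. Each has two actions, read as bits or signs as needed.

Each time step is independently *idle* with probability $1-\rho$. In an idle step both agents observe $\bot$, their actions are ignored, and the task does not advance. The other steps are *moves*. The first phase consists of rounds of seven moves:

- **Move 1.** The sender observes a fresh uniform bit $x_i$, and the receiver observes a fresh uniform bit $y_i$. The product $x_iy_i$ is added to a hidden parity bit, which is initially zero.
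- **Moves 2–4.** The receiver observes $v$, $j$ and $v'$ from a fresh comparison test, in this order.
- **Move 5.** The receiver's action is scored. A link opens for this round with probability $\theta+\text{score}/8$, where $\theta$ is a parameter.
- **Moves 6–7.** If the link is open, the receiver observes the sender's action. Otherwise it observes "closed".

Each round is the last with probability $1/L$. A *closing phase* follows. Each of its moves shows the sender's action to the receiver and is the last with probability $1/(30\sqrt L)$. Both agents observe a flag when a phase ends. An agent with nothing else to observe in a move observes a tick.

In one final move, the receiver guesses the parity. The system enters an absorbing winning or losing state accordingly, after which all observations are $\bot$. Every transition into the winning state, including its self-loop, pays $+1$. Every transition into the losing state pays $-1$. All other rewards are zero.

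The state stores the move number, the variables $z,j,z'$ and a constant number of bits, including the idle and end-of-phase flags. There are $O(d^3)$ states. Apart from the readings, observations are determined by the state and joint action, so the sensors are independent. The receiver has $d$ reading modes and at most $m+10$ deterministic modes on other symbols. The sender has five deterministic modes. The model thus has $(d,2d+9)$-sensors and is $(1,1-\rho)$-concentrated.

In the *ideal problem*, the link instead opens with a fixed probability $p$, regardless of the score. Let $F(p)$ be its optimal value over all policies.

**Lemma 3.** *We have $F(1/2)\ge0.4\,T$, and $F(p)\le0.1\,T$ whenever $0\le p\le1/2-10^6/\sqrt L$.*

**Proof:** Imagine the process continued past the horizon, without further reward. Let $\nu$ be the number of rounds, $W$ the number of rounds with an open link, and $Q$ the length of the closing phase. Then $E\nu=L$ and $EQ=30\sqrt L$.

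*Lower bound.* In each transmitting move, the sender sends a uniformly random linear combination over $\mathbb F_2$ of its bits so far. The coefficients are shared random bits. Let $U$ be the dimension of the affine space of strings $x$ consistent with the equations received. A new bit raises $U$ by one. A received equation lowers it by one with probability $1-2^{-U}$.

For $p=1/2$, the values $U$ and $U'$ before and after a round satisfy $|U'-U|\le1$ and $E[U'-U\mid U]\le2^{-U}$. Hence

$$E[U'^2-U^2\mid U]\le2U2^{-U}+1\le2.$$

Since $\nu$ is independent of this process, $EU^2\le2L$ at the end of the first phase. While $U>0$, each further equation lowers $U$ with probability at least $1/2$. So at most $2\sqrt{2L}\le3\sqrt L$ further equations are needed in expectation, and the closing phase ends too early with probability at most $1/10$.

The expected time of the guess is $(7L+30\sqrt L+1)/\rho\le T/20$. It exceeds $T/2$ with probability at most $1/10$. The receiver answers $\langle x,y\rangle$ if $U=0$ and tosses a coin otherwise. This policy has value at least $0.8\cdot T/2$.

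*Upper bound.* Fix any joint policy. Condition on the idle steps, the phase lengths, the link states and the test observations. The strings $x,y\in\{0,1\}^\nu$ remain independent and uniform, and the time of the guess is fixed. The $B=2W+Q$ delivered bits are a function of $x$, so they divide its values into at most $2^B$ classes. The guess depends only on $y$ and the class $A$. By orthogonality of characters and the Cauchy–Schwarz inequality, the probability of winning minus that of losing is at most

$$2^{-\nu}\sum_AE_y\Big|\sum_{x\in A}(-1)^{\langle x,y\rangle}\Big|\le2^{-\nu}\sum_A\sqrt{|A|}\le2^{(B-\nu)/2}.\tag{10}$$

Put $K=1000$, so that $p\le1/2-K^2/\sqrt L$. We exclude three events.

- The event $\nu<L/K$ has probability at most $1/K$.
- Given $\nu\ge L/K$, the variable $\nu-2W$ has mean at least $2K^2\nu/\sqrt L$ and variance at most $\nu$. By Chebyshev's inequality, it is below $K^2\nu/\sqrt L$ with probability at most $K^{-3}$.
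- The event $Q>K\sqrt L/2$ has probability at most $60/K$.

Their total probability is at most $0.062$. Outside them, $\nu-2W\ge K\sqrt L$ and $\nu-B\ge500$. By (10), $F(p)\le(0.062+2^{-250})T$. □

**Lemma 4.** *Let $g=\kappa r^2/(64m)$, let $p\in[3/8,1/2]$, and set $\theta=p-\phi^*/8$. The relay problem then satisfies $V^*\ge F(p)$ and $V_k^*\le F(p-g)$.*

**Proof:** The link probabilities are valid because $\theta\in[1/4,1/2]$. In the ideal problem the test observations are merely private random bits, so some optimal policy ignores them. Run this policy in the relay problem, and play each comparison test optimally. The links open independently with probability $p$, which gives $V^*\ge F(p)$.

Now fix a joint policy with branching at most $k$. Condition on the run before move 2 of some round, and on the times of moves 2–5. The receiver observes $v$ at a fixed node and goes to one of at most $k$ successors. Its action in move 5 depends on $v$ only through this successor. By Lemma 2(b), the link opens with some probability $p'\le p-g$. Both $p'$ and the joint distribution of $(v,j,v',\text{link state})$ are determined by the receiver's own history and these times.

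A receiver in the ideal problem with parameter $p-g$ can reproduce this distribution. It ignores the test observations and waits for move 6, which reveals the link state. It treats an open link as closed with probability $1-p'/(p-g)$. It then samples $(v,j,v')$ conditionally on the resulting link state and feeds the simulated observations to the given policy. Its actions while waiting have no effect.

The sender's policy is unchanged, and its observations do not depend on the link. By induction on the rounds, the strings $x,y$, the guess and its time have the same joint distribution in both problems. Hence $V_k^*\le F(p-g)$. □

### 6.3 The Lower Bound

**Theorem 2.** *For all $d\ge2$, $T\ge2$, $k\ge1$ and $\rho\in(0,1]$, there is a two-agent, $(1,1-\rho)$-concentrated model with $(d,2d+9)$-sensors and rewards in $[-1,1]$ such that*

$$V^*-V_k^*\ge c_d\,T\min\Big\{1,\ k^{-2/(d-1)}\min\{\rho T,\sqrt{\rho T}\}\Big\},$$

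*where $c_d>0$ depends only on $d$. The model has $O(d^3)$ states and $O(k)$ observations and actions. If $\rho T$ is at least an absolute constant $C_0$, two actions per agent suffice.*

**Proof:** Let $C_0=760\,(8\cdot10^6)^2$.

**Case $\rho T\ge C_0$:** Put $I=\lceil10^6/(g\sqrt L)\rceil$ and $p_i=1/2-ig$. Then $p_i\ge3/8$ for $i<I$, and $p_I\ge0$. Lemma 3 gives $F(p_0)-F(p_I)\ge0.3\,T$. So for some $i<I$,

$$F(p_i)-F(p_i-g)\ge\frac{0.3\,T}{I}\ge0.15\,T\min\{1,\,10^{-6}g\sqrt L\}.$$

Apply Lemma 4 with $p=p_i$. Since $g\sqrt L=\Theta(\gamma\sqrt{\rho T})$, the claim follows.

**Case $\rho T<C_0$:** Here the second agent is a dummy. Let $\rho'=\min\{\rho,1/T\}$. The first agent observes $\bot$ until a single reading arrives, which happens with probability $\rho'$ in each step. All later observations are $\bot$. In the step after the reading, the agent chooses $a\in G^m$. The system enters the winning state with probability $(1+\phi)/2$ and the losing state otherwise, where

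$$\phi=\frac1{3m}\sum_{j=1}^m\big(2a_j\chi_j(z)-\kappa a_j^2\big)\in[-1,1].$$

By (9), $E[\phi\mid v]=\frac{\kappa}{3m}(\|v\|^2-\|v-a\|^2)$, so $a=v$ is optimal. If the reading arrives in step $t<T$, Lemma 2(a) shows that branching $k$ loses at least $(T-t)\kappa r^2/(6m)$. This arrival time has probability $\rho'(1-\rho')^{t-1}\ge\rho'/3$. Summing over $t$ gives a loss of $\Omega(\gamma T\min\{\rho T,1\})$, which suffices because $\rho T<C_0$. □

Theorem 1, applied to an optimal policy, and the trivial bound $\Delta_RT$ match Theorem 2. This proves the formula in the abstract. Taking $\rho=1$ gives the branching needed for a prescribed accuracy.

**Corollary 1.** *Fix $n\ge2$, $d\ge2$ and $D\ge2d+9$. For $T\ge2$ and $0<\eta<\min\{1,c_d/2\}$, the least $k$ that guarantees $V^*-V_k^*\le\eta T\Delta_R$ in every $n$-agent model with $(d,D)$-sensors is*

$$\Theta\big((\sqrt T/\eta)^{(d-1)/2}\big),$$

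*with constants depending only on $n$, $d$ and $D$.*

**Proof:** Sufficiency is Theorem 1 with $\ell=0$ and $\rho=1$. For necessity, add dummy agents to the model of Theorem 2. It forces $c_d\min\{1,\gamma\sqrt T\}\le2\eta$, and hence $\gamma\sqrt T\le2\eta/c_d$. □

## 7 Conclusion

For independent sensors with a bounded number of modes, we have determined the worst-case cost of merging observations, up to constants, as a function of the horizon, the number of groups and the probability of unlikely observations. The quadratic horizon dependence that appears in the analysis of improved MBDP is the true order only while $(1-\varepsilon)T$ is bounded. Beyond that point the exponent is $3/2$, until the loss is of the order of the total reward. For $d=2$, this means that $\Theta(T^{1/4})$ groups per node are necessary and sufficient for a small fixed relative error, even with two actions and a constant number of states.

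The results have limits. Theorem 1 concerns the rewiring of a given policy. It does not bound the output of improved MBDP itself, and it does not make a good policy easier to find. In Theorem 2, the observation set and the probabilities depend on $T$, $k$ and $\rho$, although the number of states does not. We have not optimized the constants.

Correlated sensor noise is covered only by moving it into the state, which can increase $d$ and $D$. Finally, Algorithm 1 chooses a separate grouping at every node. We do not know whether the same rate is possible when all nodes of a level must share one grouping.
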